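# Finite Noise-Free Networks of Spiking Neurons with Real Weights Count the Solutions of Boolean Formulas in Almost Square-Root Time

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $\varepsilon>0$ we construct a finite network of noise-free spiking neurons that counts the satisfying assignments of any Boolean formula with $n$ variables and length $s$, using $2^{(1/2+\varepsilon)n}s^{O(1)}$ spikes. The neurons only have to satisfy the basic assumptions of Maass, 1996. The weights are real numbers that depend neither on the input nor on its length, and the real constants used by the algorithm are explicit series that contain no advice. The same bound holds for the analog neural nets of Siegelmann and Sontag.

Consequently, if the counting problem requires time $2^{(1-o(1))n}$ on digital computers, as the strong exponential time hypothesis implies, then no exponent below 2 suffices for the digital simulation of all such networks. Under the nonuniform version of this assumption, the exponent of the best circuit simulation of analog neural nets is exactly 2, and the exponent $1/2$ is optimal for these nets.

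## 1 Introduction and Basic Definitions

Maass, 1996, showed that a finite network of spiking neurons can simulate a Turing machine with a constant number of spikes per step. In a section entitled "Beyond Turing Machines" he observed that these networks can also do something that a Turing machine cannot. With a constant number of spikes they multiply a time difference by an arbitrary real constant, and thereby act on all of its digits at once. We investigate how much this ability is worth when inputs and outputs are ordinary bit strings.

The known answers only distinguish running times up to polynomials. For analog neural nets with real weights, polynomial time equals $P/poly$ (Siegelmann and Sontag, 1994). Koiran, 1993, proved the same upper bound for machines with real constants and exact comparisons, and such machines simulate spiking networks with piecewise linear response- and threshold-functions (Maass and Ruf, 1999). Balcázar, Gavaldà and Siegelmann, 1997, related the classes between $P$ and $P/poly$ to the Kolmogorov complexity of the weights. For a recent survey of analog versus digital computation see Ulmann et al., 2026.

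In the constructions of this literature a real weight is a read-only memory: the network extracts its digits and then runs a digital algorithm. This suggests that weights whose digits are easy to compute add nothing of importance. On the other hand, the standard digital simulation of $T$ steps of an analog net with real weights costs about $T^2$ bit operations. We know of no earlier evidence that any polynomial loss is necessary.

We show that explicit real weights yield an almost quadratic speed-up of exhaustive counting.

- A fixed finite network counts the satisfying assignments of a formula with $2^{(1/2+\varepsilon)n}s^{O(1)}$ spikes (Theorem 2.1). This result is unconditional.
- If exhaustive counting is essentially optimal on digital computers, then the quadratic loss in the simulation cannot be avoided (Theorem 3.1). Under the nonuniform form of this assumption we obtain matching bounds for analog nets. For the underlying register machines we also obtain a tight tradeoff between time and precision (Theorem 3.3).
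- A fixed finite network computes the integer product of two $m\times m$ zero-one matrices with $O(m^{2+\varepsilon})$ spikes (Theorem 4.1). A single irrational weight already lets an analog net beat exhaustive counting by an exponential factor (Theorem 4.2).

The construction rests on two observations. First, finitely many lacunary constants allow a network to shift a number by any distance up to $p$ digits in only $O(p^\varepsilon)$ steps. Second, the counting problem reduces to expanding a polynomial of degree about $2^{n/2}$ that can be assembled from about $2^{n/2}$ shifts and additions. The network builds this polynomial inside one time difference and reads it only once, at the end.

Several ingredients come from elsewhere. A polynomial that sums over half of the variables and interpolates over the other half is the basis of the Merlin–Arthur protocol of Williams, 2016 (see also Björklund and Kaski, 2016). There a prover supplies the polynomial, and the total work of producing it is not reduced. Our network computes it itself, and for this we need a sparse interpolation. Encoding truth assignments by roots of unity in sparse polynomials goes back to Plaisted, 1984. We also use the register programs of Ben-Or and Cleve, 1992, and the modulus amplification of Yao, 1990, and Toda, 1991.

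It has long been known that unit-cost operations on long numbers are powerful if they include bitwise operations or integer division (Pratt and Stockmeyer, 1976; Schönhage, 1979; for matrix products see Lürwer-Brüggemeier and Ziegler, 2008). Our networks have neither of these, and they never multiply two variables.

**Definition of the Network Models.** A *spiking neuron network* (SNN) is a finite directed graph. Each edge $\langle u,v\rangle$ has a weight $w_{u,v}$ and a response-function $\rho_{u,v}$, and each non-input neuron $v$ has a threshold-function $\Theta_v$. The potential of $v$ at time $t$ is the sum of $w_{u,v}\,\rho_{u,v}(t-t')$ over all predecessors $u$ and all their firing times $t'<t$. The neuron fires when its potential reaches $\Theta_v(\tau)$, where $\tau$ is the time since it last fired ($\tau=0$ if it has not yet fired). Weights are constant in time, there is no noise, and time is continuous unless we say otherwise.

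The *basic assumptions* are those of section 2 of Maass, 1996. Their main requirements are a refractory period, responses of bounded duration, and an excitatory response with one linearly rising and one linearly falling segment. We use them only through the result (M) quoted in subsection 2.1.

An *analog net* (Siegelmann and Sontag, 1994) has finitely many neurons with values in $[0,1]$, initially 0. In each step every neuron applies $\mathrm{sat}(x)=\min(1,\max(0,x))$ to a fixed affine combination, with real coefficients, of the current values and input bits.

**Input- and Output-Conventions.** Inputs and outputs are bit strings. They are transmitted one bit per unit of time, with a second line that marks the valid bits. The cost of a computation is the number of spikes for an SNN and the number of steps for an analog net.

**Notation.** Logarithms are to base 2. For a Boolean formula $\Phi$ over $\wedge,\vee,\neg$ we write $n$ for its number of variables, $s\ge n$ for its length in bits, and $\#\Phi$ for its number of satisfying assignments. Constant factors in $O(\cdot)$ may depend on $\varepsilon$ and on the network. In section 2, exponents written as $O(1)$ are absolute constants.

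**Structure of this Article.** Section 2 contains the construction. In section 3 we compare it with digital computers. Section 4 gives two variations, and section 5 discusses the scope of the results.

## 2 Exhaustive Counting by Networks of Spiking Neurons

**Theorem 2.1** *There is a constant $c$ such that the following holds for every $\varepsilon>0$. From any neurons that satisfy the basic assumptions one can build a finite SNN $\mathcal N_\varepsilon$, with real weights from $[0,1]$, that computes $\#\Phi$ for every Boolean formula $\Phi$ with $O(2^{(1/2+\varepsilon)n}s^c)$ spikes.*

*There is also an analog net $\mathcal A_\varepsilon$ that computes $\#\Phi$ within this number of steps. Its weights are rational, except for the constants defined in (1) below.*

The proof occupies subsections 2.1 to 2.6. We first introduce a machine that both kinds of network can simulate. We then build three modules for it, define the polynomial to which they are applied, and assemble the parts. We may assume $\varepsilon\le 1/2$.

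### 2.1 Linear Machines

A *linear machine* is a multitape Turing machine with finitely many real registers and finitely many fixed *constants* $\beta\in(0,1)$. In one step it may execute one of the assignments

$$X:=0,\quad X:=\tfrac12,\quad X:=Y,\quad X:=Y+Z,\quad X:=Y-Z,\quad X:=Y/2,\quad X:=\beta Y .$$

A result outside $[-1,1]$ is *clipped* to the nearer endpoint. The machine may also branch on the sign of a register $X$, but this test is legal only when $|X|\ge 1/2$.

A computation has *precision* $p$ if its tests remain legal, and its output and time bound remain valid, when an adversary adds an error of absolute value at most $2^{-p}$ to the right-hand side of every assignment.

We quote two results.

**(M)** (Maass, 1996, subsections 2.6–2.8 and section 3.) *Consider a multitape Turing machine with finitely many registers that hold reals of bounded absolute value. Suppose that it can load fixed values, add, subtract and compare registers, and multiply them by finitely many fixed positive reals. Under the basic assumptions, a finite SNN with weights from $[0,1]$ simulates this machine with $O(1)$ spikes per step.*

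**(S)** (Siegelmann and Sontag, 1995.) *Every multitape Turing machine is simulated with constant slowdown by an analog net with rational weights, in which neurons with values 0 and 1 represent the control state.*

**Lemma 2.2** *Every linear machine is simulated at constant cost per step by a finite SNN. It is also simulated at constant cost per step by an analog net whose weights are rational numbers or constants of the machine.*

**Proof.** The first claim follows from (M), since clipping takes two comparisons.

For the second claim we extend the net from (S). A register $X$ is stored in two neurons with values $\mathrm{sat}(X)$ and $\mathrm{sat}(-X)$, whose difference is $X$. Further neurons compute the products of these values with the constants. The right-hand side $V$ of any assignment is then a rational affine combination of neuron values, and $|V|\le2$.

Let $g\in\{0,1\}$ indicate whether the control selects this assignment. The two values $\mathrm{sat}(\pm V-2+2g)$ represent the clipped result if $g=1$, and they vanish if $g=0$. For each register we sum these values over all assignments to it, including the trivial assignment $X:=X$.

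A legal test is answered by $\mathrm{sat}(2X)\in\{0,1\}$. This value is gated in the same way and passed to the control. Thus one step of the machine takes a constant number of layers. ∎

In the next three subsections $p\ge p_0$ is an integer, where $p_0$ is a sufficiently large constant depending on $\varepsilon$. We allow an error of at most
$$\eta=2^{-2p}$$
in every assignment. The networks of Lemma 2.2 make no such errors, but the tolerance will be used in section 3.

A binary fraction with $h$ digits and absolute value below 1 can be *loaded* from a tape in $O(h)$ steps. Starting at its last digit, one repeatedly halves a register and adds $1/2$ if the digit is 1. Earlier errors are halved in each round, so the total error is $O(\eta)$.

### 2.2 A Module for Long Shifts

Put $q=\lceil5/\varepsilon\rceil$ and $R=\lceil\log q\rceil+1$, so that $2^R\ge 2q$. The constants of our machine are

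$$\beta_{i,r}=\sum_{j\ge0,\ j\equiv r \ (\mathrm{mod}\ R)}2^{-e(i,j)},\qquad e(i,j)=2^{\,i\cdot2^j},\qquad 1\le i<q,\quad 0\le r<R. \tag{1}$$

They lie in $(0,1/2)$. The $e$-th binary digit of each can be computed in time polynomial in $\log e$.

**Lemma 2.3 (SHIFT)** *Let $p$ and an integer $a\in[0,p]$ be given in binary, and let $|X|\le1/2$. A linear machine with the constants (1) computes $2^{-a}X$ with error at most $2^{-p}$ in $O(p^\varepsilon)$ steps.*

**Proof.** Let $j$ be minimal such that $B=2^{2^j}$ satisfies $B^q>p$. Then $B\le\max(2,p^{2/q})$ and $e(i,j)=B^i$. For $r=j\bmod R$ write

$$\beta_{i,r}=H_i+2^{-B^i}+\tau_i ,$$

where $H_i$ collects the terms with index below $j$, and $\tau_i$ those with index above $j$. The exponents in $H_i$ are at most $B^{i/2^R}\le B$. The exponents in $\tau_i$ are distinct integers that are at least $B^{2q}>p^2$. Hence $\tau_i\le2^{-p^2}\le\eta$.

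An *elementary shift* by $B^i$ starts with $Y:=\beta_{i,r}X$ and $Z:=X$. For $e=1,\dots,B$ it halves $Z$, and it then subtracts $Z$ from $Y$ if $e$ is an exponent in $H_i$. Without errors the result is $(2^{-B^i}+\tau_i)X$. The error in $Z$ never exceeds $2\eta$, and nothing is clipped. So the actual result is within $O(B\eta)$ of $2^{-B^i}X$.

Write $a=\sum_{i<q}a_iB^i$ with $0\le a_i<B$. Perform $a_0$ halvings and, for each $i\ge1$, perform $a_i$ elementary shifts by $B^i$. Each stage multiplies the error inherited from earlier stages by a factor below 1. The total error is therefore $O(qB^2\eta)$, which is at most $2^{-p}$ for $p\ge p_0$.

There are $O(qB^2)=O(p^{4/q})$ assignments. Each needs $(\log p)^{O(1)}$ steps of bookkeeping on the tapes, which gives $O(p^{5/q})=O(p^\varepsilon)$ steps in total. ∎

### 2.3 A Module for Reading Coefficients

**Lemma 2.4 (READ)** *Let $h\ge4$ and $p\ge hD$. Let $c_0,\dots,c_{D-1}$ be integers with $|c_l|\le2^{h-4}$, and suppose that*

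$$\Big|X-\sum_{l<D}c_l\,2^{-h(l+1)}\Big|\le2^{-hD-4}.$$

*Then a linear machine produces $c_0,\dots,c_{D-1}$ one after the other in $O(h^2)$ steps each, apart from counting the rounds.*

**Proof.** Suppose that round $l$ starts with $X=2^{-h}(c_l+\theta)$, where $|\theta|\le1/4$. To decide whether $c_l>m$ for an integer $m$ with $|m|\le 2^{h-4}$, load $2^{-h}(m+\frac12)$ and subtract it from a copy of $X$. The difference has the sign of $c_l-m-\frac12$, and its absolute value is at least $2^{-h-2}-O(\eta)$. After $h+3$ doublings with clipping it has the same sign and absolute value at least $1/2$, so it may be tested.

Binary search thus finds $c_l$ in $O(h^2)$ steps. The round ends by subtracting $2^{-h}c_l$ from $X$ and doubling $X$ exactly $h$ times. Since $|\theta|\le 1/4$, these doublings cause no clipping.

It remains to verify the bound on $\theta$ by induction. At the start of round $l$ write

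$$X=\sum_{l\le l'<D}c_{l'}2^{-h(l'-l+1)}+\delta_l .$$

A successful round gives $|\delta_{l+1}|\le2^h(|\delta_l|+O(\eta))$. For $l<D$ it follows that

$$2^h|\delta_l|\le2^{hD}\big(2^{-hD-4}+O(\eta)\big)\le1/8 .$$

The later coefficients contribute at most $2^{h-4}/(2^h-1)\le1/8$ to $|\theta|$. Hence $|\theta|\le1/4$. ∎

### 2.4 A Module for Expanding a Sum of Formulas

A *shift formula* is an arithmetic formula with binary operations $+,-,\times$ whose leaves are $0$ or powers $v^a$ of one variable $v$. The exponents $a\ge 0$ are written in binary. The point of the next lemma is that its cost is essentially the *sum* of $W$ and $D$, whereas expanding each formula separately would cost their product.

**Lemma 2.5 (EXPAND)** *Let $F_1,\dots,F_W$ be shift formulas of depth at most $d$, presented one after the other on a tape. Suppose that they and all their leaves have degree less than $D$. Put*

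$$h=4^d+\lceil\log W\rceil+4,\qquad p=h(D+2)+p_0 .$$

*A linear machine with the constants (1) lists the coefficients of $F_1+\dots+F_W$, with precision $2p$, in $O\big((Wp^\varepsilon+D)(h+\log D)^{O(1)}\big)$ steps.*

**Proof.** We use the method of Ben-Or and Cleve, 1992, with three registers $X_1,X_2,X_3$. An *update* is an operation $X_j:=X_j\pm\lambda X_i$, where $i\ne j$ and $\lambda$ is a leaf. For every formula $F$ of depth at most $d$, all $i\neq j$ and either sign, there is a sequence of at most $L=4^d$ updates whose only net effect is $X_j:=X_j\pm FX_i$.

This follows by induction on $d$. For a sum or a difference one concatenates two sequences. For $F=F'F''$ let $l$ be the third index, and concatenate the sequences for

$$X_j:=X_j\mp F''X_l,\quad X_l:=X_l+F'X_i,\quad X_j:=X_j\pm F''X_l,\quad X_l:=X_l-F'X_i .$$

The sequence can be generated in time polynomial in $L+\log D$.

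We give $v$ the value $2^{-h}$. Multiplication by a leaf $v^a$ is then a shift by $ha\le p$, which we carry out by Lemma 2.3. For each formula $F_y$ the machine loads $X_1=2^{-h}$ and $X_2=X_3=0$, and runs the sequence for $X_2:=X_2+F_yX_1$. It then adds $X_2$ to an accumulator, which is initially 0.

Without errors, each $X_i$ always has the form $2^{-h}P(2^{-h})$ for an integer polynomial $P$. An update at most doubles the largest sum of absolute values of coefficients among these three polynomials. This sum is therefore at most $2^L$. For the accumulator it is at most $W2^L\le2^{h-4}$. All error-free values thus have absolute value at most $1/16$.

Let $\delta_t$ be the largest error in $X_1,X_2,X_3$ after $t$ updates. Then $\delta_0\le2^{-p}$ and $\delta_{t+1}\le2\delta_t+2^{1-p}$, so $\delta_t+2^{1-p}\le3\cdot2^{t-p}$. The error in the accumulator is consequently at most

$$W\,2^{L+2-p}\le2^{h-2-p}\le2^{-hD-4}.$$

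The same estimates show inductively that the hypothesis $|X|\le1/2$ of Lemma 2.3 always holds and that nothing is clipped.

At the end the accumulator satisfies the hypothesis of Lemma 2.4, where $c_l$ is the coefficient of $v^l$ in $F_1+\dots+F_W$. We have used at most $WL$ calls of SHIFT and one call of READ, which gives the time bound. ∎

### 2.5 A Counting Polynomial Built from Shifts

Let $1\le k\le n/2$. Split the variables of $\Phi$ into $x=(x_0,\dots,x_{k-1})$ and $y\in\{0,1\}^{n-k}$. We want to run through all values of $x$ with one parameter $z$. Ordinary interpolation would express each $x_i$ by a polynomial with about $2^k$ terms, and multiplying by it would cost about $2^k$ shifts. The trace of a finite field needs at most $k^2$ terms.

**Lemma 2.6** *After $2^ks^{O(1)}$ steps of preprocessing, a Turing machine can produce for any given $y\in\{0,1\}^{n-k}$ a shift formula $F_y$ in time $s^{O(1)}$, with the following properties.*

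*(a) The depth of $F_y$ is $O(\log s)$. Both $F_y$ and its leaves have degree less than a number $D=2^ks^{O(1)}$ that does not depend on $y$.*

*(b) The number $\#\Phi$ can be computed from the coefficients of $\sum_yF_y$ in time $2^ks^{O(1)}$.*

**Proof.** By exhaustive search with a polynomial-time irreducibility test, find a monic polynomial $g(u)$ of degree $k$, with coefficients 0 and 1, that is irreducible modulo 2. Put

$$G=\mathbf Z[u]/(2^{n+1},g),\qquad K=2^k-1 .$$

The ring $G$ is local, and its residue field is $G/2G=GF(2^k)$. Since $K$ is odd, Hensel's lemma gives an element $\zeta\in G$ with $\zeta^K=1$ whose residue generates the multiplicative group of this field. The set $U=\{0,1,\zeta,\dots,\zeta^{K-1}\}$ then contains exactly one element of each residue class. It is used only in the analysis.

If $K$ does not divide $e$, then $\zeta^e-1$ is a unit that annihilates $\sum_{l<K}\zeta^{el}$. Therefore

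$$\sum_{z\in U}z^e=\begin{cases}K+1&\text{if }e=0,\\ K&\text{if }e>0\text{ and }K\mid e,\\0&\text{otherwise.}\end{cases}\tag{2}$$

For $0\le i,j<k$ let $c_{ij}(u)$ be the remainder of $u^{i2^j}$ modulo $(2,g)$, written with coefficients 0 and 1. Define the integer polynomials

$$b_i(u,z)=\sum_{j<k}c_{ij}(u)\,z^{2^j}.$$

For $z\in G$, the residue of $b_i(u,z)$ modulo $2G$ equals that of $\sum_j(u^iz)^{2^j}$. This is the trace of the residue of $u^iz$, and it lies in $\{0,1\}$. Call it $x_i(z)$. The trace form is nondegenerate, and $1,u,\dots,u^{k-1}$ is a basis of the field. Hence $z\mapsto x(z)$ is a bijection from $U$ to $\{0,1\}^k$.

In polynomial time, transform $\Phi$ into an equivalent formula of depth $O(\log s)$ over $\wedge$ and $\neg$ (Spira, 1971). Replace $\wedge$ by multiplication and $\neg t$ by $1-t$, and call the result $\widehat\Phi$. For $z\in U$ we have

$$\widehat\Phi(b_0,\dots,b_{k-1},y)\equiv\Phi(x(z),y)\pmod{2G}.$$

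The polynomial $A(t)=t^2(3-2t)$ satisfies $1-A(t)=(1-t)^2(1+2t)$. So if $t$ is congruent to $b\in\{0,1\}$ modulo $2^rG$, then $A(t)$ is congruent to $b$ modulo $2^{2r}G$. Let $A^*$ be the $\lceil\log(n+1)\rceil$-fold iterate of $A$, and put

$$P_y(u,z)=A^*\big(\widehat\Phi(b_0(u,z),\dots,b_{k-1}(u,z),y)\big)\in\mathbf Z[u,z].$$

Then $P_y(u,z)=\Phi(x(z),y)$ holds in $G$ for every $z\in U$. Write $\sum_yP_y=\sum_eQ_e(u)z^e$. Summing over $z\in U$ and using (2), we obtain

$$\#\Phi=Q_0(u)+K\sum_{e\ge0,\ K\mid e}Q_e(u)\qquad\text{in }G. \tag{3}$$

The ring $G$ is free over $\mathbf Z/2^{n+1}\mathbf Z$ with basis $1,u,\dots,u^{k-1}$, and $0\le\#\Phi\le2^n$. Hence (3) determines the integer $\#\Phi$.

By construction, $P_y$ is given by an arithmetic formula of depth at most $d=O(\log s)$. Its leaves are $0$, $1$ and monomials $u^az^{2^j}$ with $a,j<k$. Its degree in $u$ is thus less than $E=k2^d$, and its degree in $z$ is less than $2^{k+d}$.

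Put $F_y(v)=P_y(v,v^E)$ and $D=E\,2^{k+d}$. This gives (a). For $a<E$, the coefficient of $v^{a+Ee}$ in $\sum_yF_y$ is the coefficient of $u^a$ in $Q_e$. These coefficients have $s^{O(1)}$ bits, so one pass through them evaluates (3). This gives (b). ∎

### 2.6 Construction of $\mathcal N_\varepsilon$ and $\mathcal A_\varepsilon$

Apply Lemma 2.5 to the $W=2^{n-k}$ formulas from Lemma 2.6. Since $d=O(\log s)$, we have $h=s^{O(1)}$ and $p=O(2^ks^{O(1)})$. The total number of steps is

$$O\big((2^{n-k}p^\varepsilon+2^k)\,s^{O(1)}\big).$$

As $k\le n/2$, we have proved the following statement.

**Proposition 2.7** *There is a constant $c$ such that for every $\varepsilon>0$ one linear machine, given $\Phi$ and $1\le k\le n/2$, computes $\#\Phi$ in $O(2^{n-k+\varepsilon k}s^c)$ steps with precision $O(2^ks^c)$.*

Choose $k=\lfloor n/2\rfloor$, and treat $n\le1$ directly. Lemma 2.2 turns the resulting machine into the networks $\mathcal N_\varepsilon$ and $\mathcal A_\varepsilon$. This proves Theorem 2.1. ∎

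**Corollary 2.8** *Under the basic assumptions there are finite SNNs with real weights for the following tasks.*

*(a) For each $\varepsilon>0$, computing the permanent of an $m\times m$ zero-one matrix with $O(2^{(1/2+\varepsilon)m})$ spikes.*

*(b) For each $r$, counting the $r$-cliques of a graph on $m$ vertices with $O(m^{r/2+c'})$ spikes, where $c'$ does not depend on $r$.*

**Proof.** (a) By the formula of Ryser, 1963, the permanent of $(a_{ij})$ is the sum over $x\in\{0,1\}^m$ of $(-1)^{m-\sum_j x_j}\prod_i\sum_ja_{ij}x_j$. Each binary digit of the positive or negative part of this term is computed from $x$ by an explicit circuit of depth $O(\log^2m)$. It therefore has a formula of length $2^{O(\log^2m)}$. Apply Theorem 2.1 with $\varepsilon/2$ to each of these $O(m\log m)$ formulas.

(b) The ordered $r$-cliques are the satisfying assignments of a formula with $r\lceil\log m\rceil$ variables and length $O(m^3)$. Apply Theorem 2.1 with $\varepsilon=1/r$. ∎

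## 3 Beyond Digital Computers

To compare these bounds with digital computation we use the following assumptions.

**(H)** There is no $\delta>0$ such that a random access machine with logarithmic cost computes $\#\Phi$ in time $2^{(1-\delta)n}s^{O(1)}$.

**(H′)** There is no $\delta>0$ such that $\#\Phi$ has Boolean circuits of size $2^{(1-\delta)n}s^{O(1)}$.

They follow from the strong exponential time hypothesis (Impagliazzo and Paturi, 2001) and from its nonuniform version, respectively. They ask for less, since they concern counting rather than satisfiability, and arbitrary formulas rather than conjunctions of short clauses.

We say that a network *has circuits of size* $f(T)$ if for every $T$ a Boolean circuit of size $f(T)$ gives its output for all inputs of length at most $T$ on which its computation costs at most $T$. We use the same phrase for linear machines.

**Theorem 3.1** *For every $\delta\in(0,1)$ there are a finite SNN and an analog net, both with real weights, that have the following properties.*

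*(a) If (H) holds, no random access machine with logarithmic cost computes the output of either network in time $O(T^{2-\delta})$. Here $T$ is the larger of the input length and the cost of the network's computation.*

*(b) If (H′) holds, neither network has circuits of size $O(T^{2-\delta})$.*

**Proof.** Take the networks of Theorem 2.1 with $\varepsilon=\delta/4$. Since $(\frac12+\frac\delta4)(2-\delta)=1-\delta^2/4$, such a simulation would compute $\#\Phi$ at cost $2^{(1-\delta^2/4)n}s^{O(1)}$. ∎

Some assumption is needed here with present techniques. The net $\mathcal A_\varepsilon$ can be simulated in time polynomial in $T$. An unconditional proof of (b) would therefore give an almost quadratic circuit lower bound for a function computable in polynomial time.

The matching upper bounds are standard. Part (a) of the next statement combines the precision bound of Siegelmann and Sontag, 1994, with fast multiplication.

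**Proposition 3.2** *Each of the following has circuits of size $O\big(Tp\,(\log Tp)^{O(1)}\big)$:*

*(a) an analog net with arbitrary real weights, where $p=T$;*

*(b) a linear machine with arbitrary constants, on computations of precision $p$;*

*(c) an SNN whose firing times are restricted to multiples of $2^{-p}$, and whose response- and threshold-functions satisfy the basic assumptions and consist of finitely many linear pieces. Its weights and delays may be arbitrary reals.*

**Proof.** In each case we describe a multitape Turing machine that receives $O(p)$ bits of advice and performs $O(T)$ arithmetic operations on numbers with $O(p)$ bits. Each operation takes time $p(\log p)^{O(1)}$ (Schönhage and Strassen, 1971). A Turing machine running in time $t$ has circuits of size $O(t\log t)$ (Pippenger and Fischer, 1979).

(a) Round the weights and all values to $CT$ binary digits. The update map is Lipschitz, so the errors satisfy $\delta_{t+1}\le\Lambda\delta_t+O(2^{-CT})$ for a constant $\Lambda$. For a large constant $C$ they stay below $1/4$ for $T$ steps, and this determines the output bits.

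(b) Rounding the constants and all results to $p+2$ binary digits is one of the perturbations that the computation tolerates.

(c) Only a bounded number of recent spikes influence the future. Their ages are multiples of $2^{-p}$ of bounded size. If the network stays silent for more than a constant time, it stays silent until the next input spike.

Let $\xi$ be the fixed real vector that lists the number 1, all breakpoints, and all slopes and intercepts of the threshold-functions and of the weighted response-functions. Consider a grid point within bounded distance of the present time. The linear pieces in force there, and whether a potential reaches its threshold there, are decided by signs of forms $\langle a,\xi\rangle$. Here $a$ is an integer vector with entries of size $O(2^p)$.

Prescribing the signs of all these forms gives a feasible system of homogeneous linear equations and strict inequalities in a fixed number of unknowns. By scaling and Cramer's rule it has an integer solution $\xi'$ with $O(p)$ bits, which we take as advice. With $\xi'$ in place of $\xi$, the next firing time is found by solving a bounded number of linear inequalities in one integer unknown. This takes $O(1)$ arithmetic operations. ∎

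**Theorem 3.3** *Assume (H′).*

*(a) The infimum of all $\kappa$ such that every analog net has circuits of size $O(T^\kappa)$ is $2$.*

*(b) The infimum of all $\gamma$ such that some analog net computes $\#\Phi$ in $2^{\gamma n}s^{O(1)}$ steps is $1/2$.*

*(c) Let $\alpha\in(0,1/2]$ be rational. For linear machines with precision $p=2^{\alpha n}s^{O(1)}$, the corresponding infimum of $\gamma$ is $1-\alpha$. The lower bound $\gamma\ge1-\alpha$ also holds for the SNNs of Proposition 3.2(c) with this $p$.*

**Proof.** Part (a) combines Theorem 3.1(b) with Proposition 3.2(a).

In (b), Theorem 2.1 gives the upper bound. Conversely, Proposition 3.2(a) turns a net with exponent $\gamma$ into circuits of size $2^{2\gamma n}s^{O(1)}$, so $\gamma\ge1/2$.

In (c), Proposition 2.7 with $k=\lfloor\alpha n\rfloor$ gives the upper bound. Parts (b) and (c) of Proposition 3.2 give circuits of size $2^{(\gamma+\alpha)n}s^{O(1)}$, so $\gamma\ge1-\alpha$. ∎

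## 4 Variations of the Construction

Long shifts also help for problems of polynomial complexity. For digital computers the following bound is conjectured but, to our knowledge, not proved.

**Theorem 4.1** *Under the basic assumptions, for every $\varepsilon>0$ a finite SNN with real weights computes the integer product of any two $m\times m$ zero-one matrices with $O(m^{2+\varepsilon})$ spikes. An analog net does so within the same number of steps.*

**Proof.** Let the matrices be $(a_{ij})$ and $(b_{jl})$, with indices from $0$ to $m-1$. Put $h=\lceil\log m\rceil+4$, $D=m^2$, $p=h(D+2)+p_0$ and $v=2^{-h}$. Entry $(i,l)$ of the product is the coefficient of $v^{im+l}$ in

$$\sum_j\Big(\sum_ia_{ij}v^{im}\Big)\Big(\sum_lb_{jl}v^l\Big).$$

The machine first sorts the entries by $j$, in $m^2(\log m)^{O(1)}$ steps. For each $j$ it loads $Y=2^{-h}\sum_lb_{jl}v^l$ in $O(mh)$ steps and sets $X:=0$. For $i=m-1,\dots,0$ it executes $X:=v^mX+a_{ij}Y$, with one call of SHIFT each. It then adds $X$ to an accumulator.

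Without errors, $X$, $Y$ and the accumulator stay below $1/8$. Each of the $m^2$ updates adds an error of at most $3\cdot2^{-p}$, and no error is amplified. The final error is therefore at most $4m^22^{-p}\le2^{-hD-4}$. All coefficients are at most $m\le2^{h-4}$, so READ returns the product.

We use Lemma 2.3 with $\varepsilon/3$ in place of $\varepsilon$. The number of steps is then $O\big(m^2p^{\varepsilon/3}(\log m)^{O(1)}\big)=O(m^{2+\varepsilon})$, and Lemma 2.2 applies. ∎

The number of constants in (1) grows as $\varepsilon$ decreases. For a smaller exponential gain one constant suffices.

**Theorem 4.2** *Let $\beta=\sum_{j\ge0}2^{-\sigma_j}$, where $\sigma_j=2^{4^j}$. A linear machine whose only constant is $\beta$ computes $\#\Phi$ in $2^{31n/32}s^{O(1)}$ steps. So does an analog net in which one weight equals $\beta$ and all others are rational.*

**Proof.** We may assume $n\ge16$. Let $j$ be maximal with $4^j\le n/4$, so that $4^j>n/16$. Put $\sigma=\sigma_j$ and $k=\frac32\cdot4^j\le n/2$. The parameter $p$ of subsection 2.6 satisfies $\sigma\le p=O(\sigma^{3/2}s^{O(1)})$.

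If $p>\sigma^{7/4}$, then a fixed polynomial in $s$ exceeds $\sigma^{1/4}>2^{n/64}$. In this case exhaustive counting takes time $s^{O(1)}$.

Otherwise write $\beta=H+2^{-\sigma}+\tau$ as in Lemma 2.3. The exponents in $H$ are at most $\sigma^{1/4}$, and $\tau\le2^{1-\sigma^4}\le\eta$. An elementary shift by $\sigma$ thus takes $O(\sigma^{1/4})$ assignments. A shift by any $a\le p$ consists of at most $\sigma^{3/4}$ elementary shifts and fewer than $\sigma$ halvings. It takes $O(\sigma)$ assignments and has error $O(\sigma\eta)\le2^{-p}$.

With this version of SHIFT, the number of steps in subsection 2.6 becomes

$$(2^{n-k}\sigma+2^k)\,s^{O(1)}\le 2^{\,n-4^j/2}\,s^{O(1)}\le2^{31n/32}s^{O(1)}.$$

In the net of Lemma 2.2 all multiplications by $\beta$ can use one connection. We send the positive and the negative part of the selected register through it one after the other. ∎

## 5 Conclusion

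In the constructions of Maass, 1996, timing precision supplies memory: $p$ binary digits of a time difference replace about $p$ tape cells. We have shown that with suitable real weights it also supplies parallelism. For counting the solutions of formulas, $p$ digits of register precision do almost the work of $p$ processors, up to the point where reading the digits becomes the main cost. The constants responsible for this are easy to compute. So, if (H) holds, real weights give a polynomial advantage that is not explained by the information stored in them.

These results concern the noise-free model. They use almost as many digits of precision as computation steps, as does the simulation of a Turing machine that keeps visiting new cells. Under a fixed level of analog noise of the kind studied by Maass and Orponen, 1998, finite networks recognize only regular languages. We make no claim about biological neurons.

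Three questions remain open. Our method treats formulas, and we do not know whether it extends to circuits of unrestricted depth. We do not know whether the number of irrational weights has to grow as the exponent approaches $1/2$. Finally, Proposition 3.2 does not cover SNNs in continuous time, which can compare time differences exactly. A more than quadratic advantage of such networks over circuits would separate spike coding from frequency coding by a polynomial factor.
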